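# The Cost of Finding the Right Fidelity in Multi-Fidelity Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification (BAI) in multi-fidelity multi-armed bandits (MF-MAB) with $K$ arms and $M$ fidelities. The optimal cost is known in the limit of vanishing risk $\delta$, where learning which fidelity suits which arm is free. We quantify this search at every $\delta\le1/4$. The answer is an explicit quantity $\Phi$, the price of the best halving schedule, which combines min-sum set cover over the fidelities with an entropy term. (a) For every list of one fidelity and one gap per arm, $\Phi$ is the optimal cost up to universal constants. When all $KM$ means are specified, it is the best gap-dependent bound up to a factor $O(\log 2M)$. (b) One algorithm, with no prior knowledge of the means, pays a constant times the cost of any schedule, plus $\tilde O(M^2)$ times the hardness of a single arm. (c) The factor $M^2$ is necessary.

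## 1 Introduction

In best arm identification, a learner samples $K$ reward distributions and must name the one with the largest mean, erring with probability at most $\delta$. In many applications an arm can also be evaluated by cheaper, biased means, such as a short training run or a coarse simulation. The MF-MAB model of Kandasamy et al. [10] captures this: fidelity $m$ has a known cost $\lambda^{(m)}$ and a known bias bound $\zeta^{(m)}$.

Wang, Wu, Chen and Lui [21] analyzed BAI in this model through each arm's *optimal fidelity*, the one that separates it from its competitors most cheaply. The learner does not know these fidelities. Wang et al. left two questions open:

1. What does it cost to find them?
2. Can an algorithm perform well without prior estimates of the two largest means?

Poiani et al. [18] settled the limit $\delta\to0$, including the second question in that limit. The limit says nothing about the first question, because it erases every cost that does not grow like $\log(1/\delta)$. We will see that the erased cost can exceed the retained one by a factor of order $M$. This paper answers both questions at finite confidence.

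### 1.1 Contributions

In Section 3.1, we define $\Phi$ and prove that it lower bounds the cost (Theorem 3.1). The bound holds for every sequence of costs and bias bounds. It loses only a universal constant when the hardness of each arm is described by one fidelity and one gap, as in [21]. For an arbitrary table of means it loses at most $O(\log 2M)$.

In Sections 3.2 and 3.3, we show that $O(\Phi)$ is achievable (Theorem 3.4). We also give a single algorithm that learns a schedule from a random subset of the arms and applies it to the rest (Theorem 3.3). Its additive overhead is $\tilde O(M^2)$ times the hardness of the hardest arm. This overhead does not depend on $\delta$ and is polylogarithmic in $K$.

In Section 3.4, we evaluate $\Phi$ on a family of examples. There the search cost per arm is the expected number of guesses needed to name its optimal fidelity. The examples also show that the optimal cost is not, even up to constants, an asymptotic term plus a $\delta$-free term, and that the optimal schedule may use no arm's optimal fidelity. Finally, they show that $M^2$ cannot be improved (Theorem 3.7).

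### 1.2 Related Works

Multi-fidelity BAI was introduced by Poiani, Metelli and Restelli [17]. Their guarantee needs a condition relating the costs to the bias bounds. Wang et al. [21] assume estimates of the top two means. Their bounds carry either a factor $\sum_m\lambda^{(m)}/\lambda^{(1)}$ or a term that diverges when two fidelities are almost equally good. Poiani et al. [18] prove a lower bound $C^*(\mu)\log(1/(2.4\delta))$ and match it as $\delta\to0$. None of these lower bounds contains a search cost.

With one fidelity, the finite-confidence cost is governed by the gap entropy. This was conjectured by Chen and Li [6], nearly proved by Chen, Li and Qiao [7], and proved by Aronow, Kallus and Lopatto [1] and Yao, Zhao and Zhou [22]. We borrow three ideas from this line: disjoint sample-count windows under a common alternative [7], risks proportional to budget shares [7], and parallel simulation [5]. Other moderate-confidence lower bounds appear in [19]. For finding one arm above a threshold, see [13, 15].

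Our schedules resemble sequential halving [12] and min-sum set cover [8, 16]. Search orders are learned from data in [4, 9, 20], where an executed test reveals its outcome exactly. Here the outcomes are noisy, the threshold defining them is unknown, and the answer must be certified. We also use threshold greedy [2], verification of a guessed answer [11], and a sequential test in the style of quickest search [3, 14].

## 2 Model

There are $K\ge2$ arms and $M\ge1$ fidelities, with known costs $0<\lambda^{(1)}\le\dots\le\lambda^{(M)}$ and known bounds $\zeta^{(m)}\ge0$, where $\zeta^{(M)}=0$. Pulling arm $k$ at fidelity $m$ costs $\lambda^{(m)}$ and returns an independent 1-sub-Gaussian reward with mean $\mu_k^{(m)}$. This includes $[0,1]$-valued rewards. *Gaussian* always means unit variance.

The true mean of arm $k$ is $\mu_k:=\mu_k^{(M)}\in(0,1)$, and $|\mu_k^{(m)}-\mu_k|\le\zeta^{(m)}$. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Throughout, $\delta\in(0,1/4]$, and all constants are universal. An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. Its total cost is $\Lambda$.

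An instance with means $\nu$ is *easier than* $\mu$ if, after relabeling its arms,
$$\nu_1^{(m)}\ge\mu_1^{(m)}\quad\text{and}\quad \nu_k^{(m)}\le\mu_k^{(m)}\qquad\text{for all } m \text{ and all } k\ne1 .$$
Our benchmark is
$$\mathrm{OPT}(\mu,\delta):=\inf_{\delta\text{-correct algorithms}}\ \ \sup_{\text{instances easier than }\mu}\ \mathbb E[\Lambda].$$
The algorithm in the infimum may be tailored to $\mu$. Any valid cost bound that ignores labels, and does not grow when the gaps grow, is at least $\mathrm{OPT}$. In this sense $\mathrm{OPT}$ is the best possible gap-dependent bound.

We include easier instances because relabelings alone can miss the search cost. An almost free fidelity that certifies nothing could still reveal each arm's identity to a tailored algorithm.

## 3 Best Arm Identification with Fixed Confidence

### 3.1 Cost Complexity Lower Bound

For a threshold $c$, define
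$$\Delta_1^{(m)}(c):=(\mu_1^{(m)}-\zeta^{(m)}-c)_+,\qquad \Delta_k^{(m)}(c):=(c-\mu_k^{(m)}-\zeta^{(m)})_+\quad(k\neq1),$$
$$h_k^{(m)}(c):=\frac{\lambda^{(m)}}{\Delta_k^{(m)}(c)^2},\qquad h_k(c):=\min_m h_k^{(m)}(c).$$
Let $H(c):=\sum_kh_k(c)$ and $h_{\max}(c):=\max_kh_k(c)$.

An *allocation* $x\in[0,\infty)^M$ assigns a budget to each fidelity. It *covers* arm $k$ at $c$ if
$$\mu_k^{(m)}+\zeta^{(m)}\le c-\sqrt{\lambda^{(m)}/x^{(m)}}\quad\text{for some }m.$$
For $k\ne1$, this says that $x^{(m)}\ge h_k^{(m)}(c)$ for some $m$.

Let $I:=\lfloor\log_2(K-1)\rfloor$. A *schedule* is a list of stages $(x_i,\delta_i)$, indexed downward from $i=I$, with $\sum_i\delta_i\le\delta$. Its *price* is
$$\sum_i2^i\Big(\|x_i\|_1+\|x_i\|_\infty\log\frac1{\delta_i}\Big).$$
Stage $i$ handles about $2^i$ arms. Each pays $\|x_i\|_1$ to search the fidelities and $\|x_i\|_\infty\log(1/\delta_i)$ to verify one of them.

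A schedule is *valid at $c$* if, for each $i=0,\dots,I$, the allocation $x_i$ leaves fewer than $2^i$ suboptimal arms uncovered. Define
$$\Phi(c,\delta):=h_1(c)\log\frac1\delta+\inf_{\text{schedules valid at }c}\text{price},\qquad \Phi_\mu(\delta):=\inf_{\mu_2<c<\mu_1}\Phi(c,\delta).$$

Call fidelity $m$ *lucky* for arm $k\ne1$ if $\Delta_k^{(m)}(\mu_1)>0$ and $\mu_k^{(m)}<\mu_k+\zeta^{(m)}$. That is, the fidelity is informative and its bias is not the worst allowed. Let $d\le M$ be the largest number of lucky fidelities of a suboptimal arm, with $d=1$ if there are none.

**Theorem 3.1 (Cost complexity lower bound).** *For every $\mu$ and every algorithm that is $\delta$-correct on Gaussian instances, some Gaussian instance easier than $\mu$ has*
$$\mathbb E[\Lambda]=\Omega\!\left(\frac{\Phi_\mu(\delta)}{1+\min\{\log d,\ M/\log(1/\delta)\}}\right).$$

The proof is in Appendix A.

**Remark 3.2 (Relation to known complexities).** Let $h_{[j]}$ be the $j$-th largest $h_k(c)$ over $k\ne1$. Validity forces $\|x_i\|_\infty\ge h_{[2^i]}$, and setting every coordinate of $x_i$ to $h_{[2^i]}$ is valid. Moreover, $\sum_jh_{[j]}\le\sum_i2^ih_{[2^i]}\le2\sum_jh_{[j]}$. Hence
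$$H(c)\log\frac1\delta\ \le\ \Phi(c,\delta)\ \le\ 2H(c)\Big(\log\frac{I+1}\delta+M\Big).\tag{1}$$
For $M=1$, the best risks $\delta_i$ are proportional to $2^ih_{[2^i]}$. This gives the gap-entropy formula, with arms grouped by rank instead of by gap.

### 3.2 Algorithm Design

The learner knows neither a good threshold nor a good schedule. Searching for them wastes logarithmic factors. We therefore search on a subsample of the arms that is small enough to absorb those factors.

#### 3.2.1 Algorithmic Framework

**Notations.** For a large constant $C_0$, phase $t$ uses
$$v=2^t\lambda^{(1)},\quad L=C_0(t+\log KM),\quad \Gamma=M^2vL^6,\quad p=L^{-3},\quad i_0=\lceil\log_2(ML^4)\rceil .$$
We write $v_t,L_t,\Gamma_t$ when the phase matters.

A *level* is a number $2^j\lambda^{(1)}\le Mv$ with integer $j\ge0$. A *test* is a pair $(m,w)$ in which $w\ge\lambda^{(m)}$ is a level. Its margin is $\gamma(m,w):=\sqrt{\lambda^{(m)}/w}$.

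The estimate $\hat\mu(k,m,w)$ averages $\lceil32Lw/\lambda^{(m)}\rceil$ pulls of $(k,m)$, at cost $O(Lw)$. It is drawn when first needed and reused within the phase. The test *flags* $k$ at $c$ if
$$\hat\mu(k,m,w)+\zeta^{(m)}\le c-\tfrac34\gamma(m,w).$$

**Algorithm 1.** For phases $t=1,2,\dots$:

1. Put each arm in a set $S$ independently with probability $p$.
2. Start from $[c_-,c]=[0,1]$ and bisect $t$ times. Each time, call Plan at the midpoint. If it succeeds, move $c$ there and keep its schedule $\mathcal S$. Otherwise move $c_-$ there. If no call succeeds, go to the next phase.
3. *(Trial run.)* Let $A=\text{Halve}(c,\mathcal S)$, and let $w$ be the largest level with $w\le\min\{v,\Gamma/\log(1/\delta)\}$. Pick $a\in A$ and a test $(m,w)$ with $\hat\mu(a,m,w)-\zeta^{(m)}\ge c+\frac34\gamma(m,w)$. Confirm "$\mu_a>c$" at fidelity $m$, with margin $\gamma(m,w)/2$ and risk $\delta2^{-t}/8$. If there is no such choice, or the confirmation fails, go to the next phase.
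4. *(Final run.)* Compute $A=\text{Halve}(c,\mathcal S)$ afresh and return $\text{Finish}(A)$.

The final run happens only once, so its risk needs no union bound over phases.

The full algorithm, *Plan-and-Halve*, runs independent copies $r=1,2,\dots$ of Algorithm 1 with risks $\delta2^{-r}$ and returns the first answer. It always executes the pending pull that minimizes $2^r\times(\text{cost of copy } r\text{ after that pull})$.

#### 3.2.2 Exploration Procedures

Confirm and Sweep always use fresh samples.

**Confirm** a claim about arm $k$ at fidelity $m$, with margin $\gamma$ and risk $\alpha$. Let $\bar X$ average $\lceil8\gamma^{-2}\log(1/\alpha)\rceil$ pulls. Accept "$\mu_k>c$" if $\bar X-\zeta^{(m)}\ge c+\gamma/2$. Accept "$\mu_k<c$" if $\bar X+\zeta^{(m)}\le c-\gamma/2$.

**Sweep$(k,c,x,\alpha)$** has budget $32\|x\|_1+16\|x\|_\infty\log(1/\alpha)$.

1. Visit in turn each $m$ with $x^{(m)}\ge\lambda^{(m)}$, and set $\gamma=\sqrt{\lambda^{(m)}/x^{(m)}}$.
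2. Pull $(k,m)$ until the sum of $\gamma(X+\zeta^{(m)}-c+\gamma/2)$ over the rewards $X$ from this fidelity is at least $3$.
3. If a pull would exceed the budget, stop and *eliminate* $k$. If all visits are completed, *keep* $k$.

A fidelity that covers the arm tends to trap Sweep until the budget runs out. Thus $\log(1/\alpha)$ is paid once rather than once per fidelity.

**Halve$(c,\mathcal S)$** starts with all $K$ arms. For each stage $i$ of $\mathcal S$, in decreasing order, it applies Sweep$(k,c,x_i,\delta_i)$ to every surviving arm. It returns the survivors.

**Plan$(c)$** sets $R=S$. For $i=I,I-1,\dots,i_0$, let $q_i=6p2^i$. Make the following *attempt* for $\sigma=\sigma_{\min},2\sigma_{\min},\dots,1$ until one succeeds, where $\sigma_{\min}$ is the largest power of two not exceeding $1/L$.

1. Set $B=\sigma\Gamma/2^i$, $W=\min\{B,Mv\}$, $R'=R$ and $y=0$.
2. For each test $(m,w)$ with $w\le B/\log(1/(\sigma\delta))$, as long as $R'\neq\emptyset$:
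   - Set $\theta=q_iw/(2W)$, and draw $\lceil L|R'|/\theta\rceil$ arms from $R'$ uniformly with replacement.
   - If the test flags at least a fraction $\theta/(2|R'|)$ of the draws, *adopt* it: set $y^{(m)}=\max\{y^{(m)},w\}$, and remove from $R'$ every arm that it flags.
3. The attempt succeeds if $|R'|\le q_i$. In that case set $(y_i,\sigma_i,R)=(y,\sigma,R')$.

Plan fails if some stage has no successful attempt, or if $\sum_i\sigma_i>1$. Otherwise it returns
$$x_i=4\max_{j\ge i}y_j,\qquad \delta_i=\frac\delta{16}\sum_{j\ge i}2^{i-j}\sigma_j\qquad(i_0\le i\le I),$$
where the maximum is coordinatewise. Note that $\sum_i\delta_i\le\delta/8$. If $i_0>I$, Plan succeeds with the empty schedule.

**Finish$(A)$** returns any arm if $A=\emptyset$. Otherwise, for $u=1,2,\dots$:

1. With the parameters of phase $u$, draw fresh estimates $\hat\mu(k,m,v_u)$ for all $k\in A$ and all tests $(m,v_u)$.
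2. For $a\in A$, $c\in[0,1]$ and tests $(m_k,v_u)_{k\in A}$, put $\hat g_a=\hat\mu(a,m_a,v_u)-\zeta^{(m_a)}-c$ and $\hat g_k=c-\hat\mu(k,m_k,v_u)-\zeta^{(m_k)}$ for $k\ne a$. Look for a choice with
$$\hat g_k\ge\tfrac34\gamma(m_k,v_u)\ \ \text{for all }k\in A,\qquad \sum_{k\in A}\frac{\lambda^{(m_k)}}{\hat g_k^2}\log\frac1\delta\le|A|Mv_uL_u .$$
3. If there is one, Confirm "$\mu_a>c$" and each "$\mu_k<c$" ($k\ne a$), with fidelities $m_k$, margins $2\hat g_k/3$ and risk $\delta2^{-u}/(8K)$ each. If all are accepted, return $a$.

### 3.3 Cost Complexity Upper Bound Analysis

The next two theorems are proved in Appendix B.

**Theorem 3.3 (Upper bound without prior knowledge).** *Plan-and-Halve is $\delta$-correct. On every instance, and for every $c\in(\mu_2,\mu_1)$,*
$$\mathbb E[\Lambda]=O\!\left(\Phi(c,\delta)+M^2h_{\max}(c)\log^6\frac{KMh_{\max}(c)}{\lambda^{(1)}}\right).$$

**Theorem 3.4 (Upper bound on the benchmark).** *For every $\mu$, $\mathrm{OPT}(\mu,\delta)=O(\Phi_\mu(\delta))$.*

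Consequently $\mathrm{OPT}(\mu,\delta)=\Theta(\Phi_\mu(\delta))$ whenever $d=O(1)$ or $\log(1/\delta)=\Omega(M)$. The first case answers the search question of [21].

**Corollary 3.5 (One fidelity and one gap per arm).** *Fix fidelities $m_1,\dots,m_K$ and numbers $1>s_1>s_2\ge\dots\ge s_K>0$. Consider all instances in which, after relabeling,*
$$\mu_1^{(m_1)}-\zeta^{(m_1)}\ge s_1,\qquad \mu_k^{(m_k)}+\zeta^{(m_k)}\le s_k\quad(k\ne1).$$
*The least worst-case expected cost of a $\delta$-correct algorithm on this class is $\Theta(\Phi_{\nu}(\delta))$. Here $\nu_1^{(m_1)}=s_1+\zeta^{(m_1)}$ and $\nu_k^{(m_k)}=s_k-\zeta^{(m_k)}$. At all other fidelities, $\nu_1^{(m)}=s_1-\zeta^{(m)}$ and $\nu_k^{(m)}=s_k+\zeta^{(m)}$.*

*Proof.* The constraints imply $\mu_1\ge s_1$ and $\mu_k\le s_k$. By the bias bounds, the class is therefore exactly the set of instances easier than $\nu$. The table $\nu$ has $d=1$, so Theorems 3.1 and 3.4 match. ∎

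**Remark 3.6 (Tightness of Theorem 3.3).** By (1), the additive term is absorbed once $(H(c)/h_{\max}(c))\log(1/\delta)$ exceeds $\tilde O(M^2)$. This happens when many arms are comparably hard, or when $\delta$ is small. If it happens at a threshold with $\Phi(c,\delta)=O(\Phi_\mu(\delta))$, the algorithm pays $O(\Phi_\mu(\delta))$. For $M=1$, the results of [1, 22] are sharper than ours: their lower bound needs only relabelings, and their additive term is smaller.

### 3.4 Application

Consider model selection with $M-1$ cheap diagnostics, where each poor model is exposed by one unknown diagnostic. Let $\lambda^{(m)}=1$ and $\zeta^{(m)}=1/4$ for $m<M$, and let $\lambda^{(M)}=\lambda$. Rewards are Gaussian, with the following means.

- Arm 1 has true mean $1/2$, and mean $3/4$ at every cheap fidelity.
- Each arm $k\ne1$ has true mean $1/4$. It has mean $0$ at one cheap fidelity $m_k$, and mean $1/2$ at the others.

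Here $d=1$ and $H(3/8)=64K$, so the asymptotic theory gives order $K\ell$, where $\ell=\log(1/\delta)$. The following statements are proved in Appendix C.

**The search cost is a guessing cost.** Let $\pi_1\ge\pi_2\ge\cdots$ be the frequencies of the fidelities among $m_2,\dots,m_K$. If $\lambda\ge M$, then
$$\mathrm{OPT}=\Theta\Big(K\Big(\ell+\sum_jj\pi_j\Big)\Big).\tag{2}$$
Plan-and-Halve attains this, without knowing $\pi$, once $K$ exceeds $\tilde O(M^2)$.

**Optimal fidelities can be the wrong target.** If all $M-1$ frequencies are equal, then for every $\lambda\ge1$,
$$\mathrm{OPT}=\Theta\big(K\min\{M+\ell,\ \lambda\ell\}\big).\tag{3}$$
Take $\lambda=\sqrt M$. At $\delta=1/4$ the cost is $\Theta(K\sqrt M)$, attained by using only fidelity $M$, which is optimal for no arm. At $\ell=\sqrt M$ the cost is $\Theta(KM)$, although $K\ell=K\sqrt M$. Hence no expression "$K\ell$ plus a $\delta$-free term" is accurate to within a factor $o(\sqrt M)$.

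**Theorem 3.7 (The factor $M^2$ is necessary).** *Let $M\ge2$, $\lambda=M$ and $\delta=1/4$. Every instance above has $\Phi(3/8,\delta)=O(K^2)$ and $h_{\max}(3/8)=64$. Yet every $\delta$-correct algorithm has $\mathbb E[\Lambda]\ge(K-1)(M-1)/20$ on one of them.*

Suppose an algorithm guarantees $\mathbb E[\Lambda]\le C\Phi(c,\delta)+Fh_{\max}(c)$. For large $M$, taking $K$ to be a small constant times $M/C$ gives $F=\Omega(M^2/C)$.

## 4 Future Directions

When arms have many lucky fidelities and $\log(1/\delta)\ll M$, our bounds on $\mathrm{OPT}$ can differ by $O(\log d)$. Closing this gap may require tests that pool weak evidence across fidelities. We have also not optimized the logarithmic factor in Theorem 3.3, which for $M=1$ can be reduced to an iterated logarithm [1, 22].

# Supplementary Materials

## A Proof of Theorem 3.1

**Lemma A.1.** *Let $P,P'$ be the laws of a run on Gaussian instances $\nu,\nu'$. Let $V=\sum_{k,m}N_k^{(m)}(\nu_k^{(m)}-\nu_k'^{(m)})^2$, where $N_k^{(m)}$ counts pulls. If on an event $E$ the algorithm stops with $V\le V_0$, then $P'(E)\ge e^{-V_0}P(E)^2$.*

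*Proof.* Let $Z$ be the likelihood ratio $dP/dP'$ of the history. Under $P'$, the process $Z^2e^{-V}$ is a nonnegative martingale of mean one, since it is the likelihood ratio for the means $2\nu-\nu'$. By Cauchy–Schwarz and optional stopping, $P(E)^2\le P'(E)\,\mathbb E'[Z^2\mathbf 1_E]\le e^{V_0}P'(E)$. ∎

By Jensen's inequality, the lemma also holds for mixtures of such pairs with common weights.

Suppose the algorithm has expected cost at most $T\in(0,\infty)$ on all Gaussian instances easier than $\mu$. A plurality vote over a constant number of runs reduces the risk to at most $10^{-6}$, and $\Phi_\mu$ does not decrease when the risk decreases. So we may assume $\delta\le10^{-6}$. Set
$$\ell=\log(1/\delta),\qquad\kappa=1+\log 2d,\qquad\varepsilon=10^{-5},\qquad\Gamma=4800\,T/\varepsilon .$$

**Step 1. Choose the threshold.** For $c'\in(0,\mu_1)$, *lowering arm 1 to $c'$* means giving it the means $\min\{\mu_1^{(m)},c'+\zeta^{(m)}\}$. The new arm satisfies the bias bounds and has true mean $c'$. If at most $10T$ is spent on it, its contribution to $V$ is at most $10T/h_1(c')$. The function $h_1$ is continuous and strictly increasing, and it diverges at $\mu_1$.

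We claim that $h_1(\mu_2)\ell\le80T$. Otherwise some $c'<\mu_2$ has $h_1(c')\ell>80T$. Under $\mu$, with probability at least $0.8$, the algorithm outputs arm 1 after spending at most $10T$. After lowering arm 1 to $c'$, this event has probability at least $0.64\,\delta^{1/8}>\delta$ by Lemma A.1. This contradicts correctness. (If $\mu_2=\mu_3$, also raise all means of arm 2 slightly. The strict inequality persists, because finite-horizon probabilities are continuous in the means.)

We can therefore fix $\mu_2\le c'<c<\mu_1$ with
$$h_1(c')\ell=80T,\qquad h_1(c)\ell=160T.$$
From now on, covering and $h_k^{(m)}$ refer to $c$ and to suboptimal arms only.

**Step 2. Build a schedule.** Let $\ell(a)=\ell+\max\{0,\log(\Gamma/a)\}$. Call $b>0$ *feasible for $i$* if some $x$ with
$$\|x\|_1\le\kappa b,\qquad\|x\|_\infty\le b/\ell(2^ib)$$
leaves fewer than $2^i$ arms uncovered. Feasibility is preserved when $b$ or $i$ increases. For $0\le i\le I$, small $b$ are infeasible and large $b$ are feasible. Let $b_i$ be the largest infeasible power of two, and put $a_i=2^ib_i$.

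Suppose $\sum_ia_i\le\Gamma/2$. Take the allocations that witness the feasibility of $2b_i$, with $\delta_i=2\delta a_i/\Gamma$. They form a valid schedule. Since also $\|x\|_1\le M\|x\|_\infty$, its price is at most $(1+\min\{\kappa,M/\ell\})\Gamma$. Together with $h_1(c)\ell=160T$, this proves the theorem.

It remains to derive a contradiction from $\sum_ia_i>\Gamma/2$.

**Step 3. Extract groups that no test covers efficiently.** Call $i$ *steep* if $i+5>I$ or $b_{i+5}\le b_i/8$. Every other index has $a_{i+5}\ge8a_i$, so the steep indices carry at least $7/8$ of $\sum_i a_i$. Hence the steep indices in some residue class modulo 5 form a set $J$ with
$$\sum_{i\in J}a_i\ge\Gamma/12,\qquad b_j\le b_i/8\quad\text{for }i<j\text{ in }J .$$

For $i\in J$, put $\ell_i=\ell(a_i)$ and $w_i=b_i/\ell_i\le b_i/4$. Build an allocation $x$ in three moves.

1. Start with a witness that $b_i/4$ is feasible for $i+5$, taking $x=0$ if $i+5>I$. It leaves fewer than $32\cdot2^i$ arms uncovered. It satisfies $\|x\|_1\le\kappa b_i/4$ and $\|x\|_\infty\le b_i/(4\ell(8a_i))\le w_i$.
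2. Let $\vartheta_i=\min_m(\sqrt{\lambda^{(m)}/w_i}+2\zeta^{(m)})$, and raise a minimizing coordinate to $w_i$. Since $\mu_k^{(m)}+\zeta^{(m)}\le\mu_k+2\zeta^{(m)}$, this covers every arm with $c-\mu_k\ge\vartheta_i$.
3. While raising some coordinate to a value $h\le w_i$ covers more than $64\cdot2^ih/(\kappa b_i)$ new arms, do so. These values $h$ sum to at most $\kappa b_i/2$.

Now $\|x\|_1\le\kappa b_i$ and $\|x\|_\infty\le w_i$. Because $b_i$ is infeasible, at least $2^i$ arms remain uncovered. Going through $J$ in increasing order, choose from them a set $G_i$ of $\lceil2^{i-1}\rceil$ arms, disjoint from the earlier sets. This is possible because the earlier sets contain fewer than $2^{i-4}$ arms in total. By construction,
$$\#\{k\in G_i:h_k^{(m)}\le h\}\le\frac{64\cdot2^ih}{\kappa b_i}\qquad\text{for all }m\text{ and }h\le w_i,\tag{4}$$
$$D_i:=\max_{k\in G_i}(c-\mu_k)<\vartheta_i.\tag{5}$$

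**Step 4. Construct the instances.** Describe an arm by the vector $g$ for which its means are $c-\zeta^{(m)}-g^{(m)}$. The bias bounds then read
$$g^{(M)}-2\zeta^{(m)}\le g^{(m)}\le g^{(M)},$$
and they are preserved under coordinatewise maxima. By (5), the *mask*
$$f_i^{(m)}:=\min\Big\{D_i,\sqrt{\lambda^{(m)}/w_i}\Big\}$$
satisfies them, with $f_i^{(M)}=D_i$.

For $k\in G_i$ with vector $g_k$, let $z_k=\max\{f_i,g_k\}$. This is a legal arm whose means are at most those of arm $k$. It differs from $f_i$ only on $\mathcal D_k=\{m:g_k^{(m)}>f_i^{(m)}\}$. For $m\in\mathcal D_k$, two things hold.

- Since $g_k^{(m)}\le D_i$, we have $g_k^{(m)}>\sqrt{\lambda^{(m)}/w_i}$, that is, $h_k^{(m)}<w_i$.
- Since $g_k^{(m)}>\max\{0,c-\mu_k-2\zeta^{(m)}\}$, the fidelity is lucky. Hence $|\mathcal D_k|\le d$.

Let $G=\bigcup_{i\in J}G_i$. A *filler* is an arm with means $\mu_K-\zeta^{(m)}$, which are at most those of every suboptimal arm. For $S\subsetneq G$ and a vector $g$, consider the instance made of arm 1, the arms $z_j$ for $j\in S$, one *probe* arm with vector $g$, and $K-2-|S|$ fillers. Label the arms uniformly at random, and let $P_{S,g}$ be the joint law of the labels and the run. Define
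$$P^k_g=2^{1-|G|}\sum_{S\subseteq G\setminus\{k\}}P_{S,g},\qquad Q_g=2^{-|G|}\sum_{S\subsetneq G}P_{S,g}.$$
Then $P_g^k\le2Q_g$, and $Q_g$ has mass at most one. A prime on these measures indicates that arm 1 is lowered to $c'$.

Let $\tau$ be the cost spent on the probe. Let $O$ be the event that the algorithm outputs arm 1 after spending at most $10T$ on that arm. Let $t_k$ be the mean of $\tau$ under $P^k_{z_k}$. We have
$$P^k_{z_k}(O)\ge0.8,\qquad\sum_{k\in G}t_k\le2T,\qquad P'_{S,0}(O)\le\delta.\tag{6}$$
The first bound holds because these instances are easier than $\mu$. For the second, include each $z_k$ independently with probability $1/2$, pad with fillers, and label at random. The expected cost is then at least $\sum_kt_k/2$ and at most $T$. The third holds because the probe, with true mean $c$, is then the unique optimal arm.

**Step 5. An arm that receives little budget looks like its mask.** Let $J'$ consist of the $i\in J$ with $\sum_{k\in G_i}t_k\le\varepsilon a_i/100$. By (6),
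$$\sum_{i\in J'}a_i\ge\Gamma/12-200T/\varepsilon=\Gamma/24 .$$

Fix $i\in J'$. Truncate the run just before $\tau$ would exceed $\varepsilon b_i$. Let $y^{(m)}$ be the $Q_{f_i}$-integral of the cost spent on the probe at fidelity $m$ in the truncated run, so that $\|y\|_1\le\varepsilon b_i$. For $k\in G_i$, convexity and the chain rule for the divergence, together with $P^k_{f_i}\le2Q_{f_i}$, give for the truncated runs
$$\mathrm{KL}(P^k_{f_i},P^k_{z_k})\le\sum_{m\in\mathcal D_k}y^{(m)}/h_k^{(m)} .$$

Put $r_{km}=50y^{(m)}/h_k^{(m)}$ for $m\in\mathcal D_k$, and $r_{km}=0$ otherwise. By (4), for $s>0$,
$$\#\{k\in G_i:r_{km}\ge s\}\le A_m/s,\qquad A_m:=3200\cdot2^iy^{(m)}/(\kappa b_i).$$
Therefore
$$\sum_{k\in G_i}\sum_m\min\{r_{km},1\}\,\mathbf 1\Big\{r_{km}\ge\frac1{2d}\Big\}\le\sum_m\int_0^1\frac{A_m\,ds}{\max\{s,1/(2d)\}}=\kappa\sum_mA_m\le3200\,\varepsilon2^i .$$
Since $|\mathcal D_k|\le d$, an arm with $\sum_mr_{km}>1$ contributes at least $1/2$ to the left side. So there are at most $0.064\cdot2^i$ such arms. Also, at most $0.1\cdot2^i$ arms of $G_i$ have $t_k>\varepsilon b_i/10$.

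Hence some $k\in G_i$ has divergence at most $1/50$ and $t_k\le\varepsilon b_i/10$. For this arm, (6) and the inequalities of Markov and Pinsker give
$$P^k_{f_i}(O\cap\{\tau\le\varepsilon b_i\})\ge0.8-0.1-0.1=0.6 .$$

**Step 6. The risks add up.** Compare $P^k_{f_i}$ with $(P^k_0)'$. On $O$ we have $V\le\tau/w_i+\ell/8$. By Lemma A.1 and (6),
$$P^k_{f_i}(O\cap\{\tau\le\varepsilon w_i\})\le(\delta e^{1+\ell/8})^{1/2}\le0.1 .$$
So $E_i:=O\cap\{\varepsilon w_i<\tau\le\varepsilon b_i\}$ has $P^k_{f_i}(E_i)\ge1/2$. On $E_i$ we have $V\le\varepsilon\ell_i+\ell/8\le\ell_i/4$. Lemma A.1 now gives
$$Q'_0(E_i)\ge\tfrac12(P_0^k)'(E_i)\ge\tfrac18e^{-\ell_i/4}.$$
The measure $Q_0'$ does not depend on $i$.

Suppose an outcome lies in $E_{i_1},E_{i_2},\dots$, listed by increasing $b_i$. Then $b_{i_r}/\ell_{i_r}<\tau/\varepsilon\le b_{i_1}\le8^{1-r}b_{i_r}$, so $\ell_{i_r}\ge8^{r-1}$. Thus $\sum_{i\in J'}\mathbf 1_{E_i}/\ell_i\le2\cdot\mathbf 1_O$. Integrate against $Q_0'$, and use $\ell_i\le e^{\ell_i/4}$, which holds because $\ell_i\ge9$:
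$$2\delta\ \ge\ \frac18\sum_{i\in J'}e^{-\ell_i/2}\ \ge\ \frac{\sqrt\delta}8\sum_{i\in J'}\min\Big\{1,\frac{a_i}\Gamma\Big\}\ \ge\ \frac{\sqrt\delta}{192}.$$
This is false for $\delta\le10^{-6}$. ∎

## B Proofs of the Upper Bounds

### B.1 Properties of the Procedures

By the sub-Gaussian tail bound, Confirm accepts a false claim with probability at most $\alpha$. It rejects "$\mu_k>c$" with probability at most $\alpha$ if $\mu_k^{(m)}-\zeta^{(m)}\ge c+\gamma$. The same holds for "$\mu_k<c$" if $\mu_k^{(m)}+\zeta^{(m)}\le c-\gamma$.

**Lemma B.1.** *Let $c\in[0,1]$. If $x$ covers $k$ at $c$, then Sweep$(k,c,x,\alpha)$ keeps $k$ with probability at most $1/16$. If $\mu_k\ge c$, it eliminates $k$ with probability at most $\alpha$.*

*Proof.* Let $Y_n$ be the running sum after $n$ pulls at fidelity $m$, ignoring the budget.

Suppose coordinate $m$ covers $k$. Then $\gamma<1$, so $m$ is visited, and $\mathbb E[X+\zeta^{(m)}-c]\le-\gamma$. Hence $e^{Y_n}$ is a supermartingale. By Ville's inequality, $Y_n$ ever reaches $3$ with probability at most $e^{-3}<1/16$.

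Suppose $\mu_k\ge c$. We may assume $x\ne0$. At every fidelity, $\mathbb E[X+\zeta^{(m)}-c]\ge0$, so $\mathbb Ee^{-Y_n/2}\le e^{-n\gamma^2/8}$. The time $N_m$ at which $Y_n$ reaches $3$ therefore satisfies $\mathbb P(N_m>n)\le e^{3/2-n\gamma^2/8}$.

Put $Z_m=\gamma^2N_m$. Since $\gamma\le1$, we get $\mathbb P(Z_m>z)\le e^{(13-z)/8}$, and so $\mathbb Ee^{Z_m/16}\le2e^{13/16}\le e^2$. The visit to $m$ costs $x^{(m)}Z_m$. By independence and Jensen's inequality,
$$\mathbb E\exp\Big(\sum_m\frac{x^{(m)}Z_m}{16\|x\|_\infty}\Big)\le\exp\Big(\frac{2\|x\|_1}{\|x\|_\infty}\Big).$$
By Markov's inequality, the total cost exceeds the budget with probability at most $\alpha$. ∎

**Lemma B.2.** *Run Halve with stages $I,\dots,i_0$. If $\mu_1\ge c$, arm 1 is eliminated with probability at most $\sum_i\delta_i$. If each $x_i$ leaves $O(2^i)$ arms uncovered, the expected cost is $O(\text{price})$ and the expected number of survivors is $O(2^{i_0})$. For a valid schedule, the expected number of suboptimal survivors is at most $1/7$.*

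*Proof.* The first claim is a union bound. For the others, let $u_j$ be the number of arms not covered by $x_j$, and let $u_{I+1}=K\le2^{I+1}$.

Fix $i\ge i_0-1$ and an arm. Let $j$ be the smallest stage above $i$ that does not cover it, or $j=I+1$ if there is none. The arm survives the stages above $i$ with probability at most $16^{-(j-i-1)}$. So the expected number of arms surviving those stages is at most $\sum_{j>i}u_j16^{-(j-i-1)}=O(2^i)$. This gives the bounds on cost and survivors. If $i_0>I$, simply note that $K\le2^{i_0}$.

For a valid schedule, count only suboptimal arms and take $i=-1$. Then $u_0=0$, and the sum is at most $\sum_{j\ge1}8^{-j}=1/7$. ∎

**Lemma B.3 (Parallel simulation, after [5]).** *Combine independent copies $r=1,2,\dots$ as in Section 3.2.1. If copy $r$ errs with probability at most $\delta2^{-r}$, the combination errs with probability at most $\delta$. If copy $r$ stops within cost $rT$ with probability at least $0.6$, the combination has expected cost $O(T)$.*

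*Proof.* The first claim is a union bound. By the time copy $r$ stops with cost at most $rT$, each copy $r'$ has spent at most $2^{r-r'}rT$. So the expected total is at most $\sum_r0.4^{r-1}2^rrT=O(T)$. ∎

We also use that $\Phi(c,\delta2^{-r})\le2r\,\Phi(c,\delta)$, which follows by scaling the risks.

### B.2 Proof of Theorem 3.3

We first analyze one copy of Algorithm 1 with risk $\delta$.

**Step 1. Correctness.** A wrong output requires one of three events:

- a false claim is accepted in line 3;
- the final run eliminates arm 1 although $\mu_1>c$;
- a false claim is accepted in Finish.

Each has probability at most $\delta/8$.

**Step 2. Good phases.** Imagine that all estimates of a phase are drawn in advance. Call phase $t$ *good* if the following hold.

- **(G1)** Every $\hat\mu(k,m,w)$ is within $\gamma(m,w)/4$ of $\mu_k^{(m)}$.
- **(G2)** Let $c\in2^{-t}\mathbb Z\cap[0,1]$, and let $x$ have coordinates equal to zero, a level, or four times a level. For all such $c$ and $x$, the set $U$ of uncovered arms satisfies $p|U|/2-ML\le|U\cap S|\le2p|U|+ML$.
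- **(G3)** Plan adopts every examined test that flags at least $\theta$ arms of $R'$, and none that flags fewer than $\theta/4$.

For large $C_0$, there are at most $L$ levels, $L/8$ stages, $L$ values of $\sigma$ and $L$ calls to Plan. So at most $ML^4$ adoption decisions are made.

(G1) fails with probability at most $2KMLe^{-L}$. For (G2), a binomial variable $N$ with mean $\nu$ has $\mathbb Ee^N\le e^{2\nu}$ and $\mathbb Ee^{-N}\le e^{-\nu/2}$. So (G2) fails with probability at most $2(2^t+1)(L+3)^Me^{-ML}$. By Chernoff's bounds, each decision violates (G3) with conditional probability at most $e^{-L/12}$.

Thus, for large $C_0$, phase $t$ is bad with probability at most $2^{-t}/100$. The same bound applies to (G1) in round $t$ of Finish.

Let $e_m$ be the $m$-th unit vector. Under (G1),
$$we_m\text{ covers }k\ \Longrightarrow\ (m,w)\text{ flags }k\ \Longrightarrow\ 4we_m\text{ covers }k.\tag{7}$$

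**Step 3. A good phase has expected cost $O(\Gamma)$, excluding Finish.** For $i\ge i_0$ we have $ML\le p2^i$. Stage $i$ of Plan starts with $|R|\le2q_i$. For $i=I$ this follows from (G2) with $x=0$, and for $i<I$ from the success of the previous stage.

By (G3), an adopted test removes at least $q_iw/(8W)$ arms. So the levels adopted in one attempt sum to at most $16W$. The removals in that attempt therefore cost $O(q_iLW)=O(p\sigma\Gamma L)$. Summing over $\sigma$, stages and calls gives $O(p\Gamma L^3)=O(\Gamma)$.

Each examined test has $w\le W$, so its decision uses $O(LW/w)$ draws and costs $O(L^2W)=O(L^2Mv)$. All decisions together cost $O(M^2vL^6)=O(\Gamma)$.

Now consider a returned schedule. By (7), $x_i$ covers all but at most $q_i$ arms of $S$. By (G2), it leaves at most $2(q_i+ML)/p\le14\cdot2^i$ of all arms uncovered.

Put $B_j=\sigma_j\Gamma/2^j$. Then $\|y_j\|_1\le16B_j$ and $\|y_j\|_\infty\log(1/(\sigma_j\delta))\le B_j$. For $j\ge i$ we also have $\delta_i\ge2^{i-j-4}\sigma_j\delta$. So the price is at most
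$$4\sum_i\sum_{j\ge i}2^iB_j\,(j-i+21)=O\Big(\Gamma\sum_j\sigma_j\Big)=O(\Gamma).$$

By Lemma B.2, each call to Halve has expected cost $O(\Gamma)$ and leaves $O(ML^4)$ arms in expectation. The estimates in line 3 then have expected cost $O(ML^4\cdot MvL)=O(\Gamma)$. The confirmation costs $O(w(t+\log(1/\delta)))=O(\Gamma)$.

**Step 4. Plan succeeds once the budget is large.** Fix $c^*\in(\mu_2,\mu_1)$, and write $\Phi^*=\Phi(c^*,\delta)$ and $h^*=h_{\max}(c^*)$. Let $t^*$ be the first phase with $v\ge48h^*$ and $\Gamma\ge48\Phi^*$. Since $h^*\ge\lambda^{(1)}$ and $2\le\Gamma_{t+1}/\Gamma_t\le2^7$,
$$\sum_{t\le t^*}\Gamma_t\le2\Gamma_{t^*}=O\Big(\Phi^*+M^2h^*\log^6\frac{KMh^*}{\lambda^{(1)}}\Big).\tag{8}$$
We show that if phase $t^*$ is good, every call Plan$(c)$ in it with $c\ge c^*$ succeeds.

Take a schedule $(x_i^*,\delta_i^*)$ valid at $c^*$ with price at most $\Phi^*$, and let $F_i$ be the $i$-th term of its price. In $x_i^*$, set each coordinate below $\lambda^{(m)}$ to zero, and round the others up to the form $2^j\lambda^{(1)}$. This at most doubles both norms and uncovers no arm.

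If the result has $\ell_1$-norm above $Mv$, then some coordinate exceeds $v$. In that case replace it by the vector equal to $v$ wherever $\lambda^{(m)}\le v$, and zero elsewhere. That vector has smaller norms, and it covers every suboptimal arm because $v\ge h^*$.

Call the final vector $\tilde x_i$. Its nonzero coordinates are tests, and $\|\tilde x_i\|_1\le Mv$. At $c\ge c^*$ it leaves at most $2^i$ arms uncovered, counting arm 1. By (G2), at most $3p2^i=q_i/2$ of these are in $S$.

Let $\sigma_i^*$ be the smallest power of two that is at least $\sigma_{\min}+\delta_i^*/(8\delta)+6F_i/\Gamma$. Then $\sum_i\sigma_i^*\le2(\frac18+\frac18+\frac18)<1$. Consider the attempt with $\sigma=\sigma_i^*$, if it is reached. Since $\log(1/(\sigma\delta))\le\log(8/\delta_i^*)\le3\log(1/\delta_i^*)$, we have
$$\|\tilde x_i\|_1\le W,\qquad\|\tilde x_i\|_\infty\log(1/(\sigma\delta))\le B .$$
So every test of $\tilde x_i$ is examined. At the end of the attempt, such a test flags no arm of $R'$ if it was adopted. If it was not, it flags fewer than $\theta$ arms, by (G3) and because $R'$ only shrinks. By (7),
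$$|R'|\le q_i/2+q_i\|\tilde x_i\|_1/(2W)\le q_i .$$
Thus every stage succeeds with $\sigma_i\le\sigma_i^*$, and Plan succeeds.

**Step 5. Line 4 is reached by phase $t^*$.** Suppose phase $t^*$ is reached and is good. By Step 4, the bisection ends with $c_-<c^*$, so $c<c^*+2^{-t^*}$.

Let $m_1$ attain $h_1(c^*)$, and put $\Delta=\Delta_1^{(m_1)}(c^*)$. Then $\Delta\ge\sqrt{48\lambda^{(1)}/v}\ge2^{1-t^*}$, and so
$$\mu_1^{(m_1)}-\zeta^{(m_1)}-c\ge\Delta/2 .$$
In particular $c<\mu_1<1$, so $c$ came from a successful call.

The level in line 3 satisfies $w\ge24h_1(c^*)$. Hence $(m_1,w)$ is a test and $\gamma(m_1,w)\le\Delta/2$. If arm 1 survives the trial run, (G1) shows that line 3 has an eligible choice. By (G1) again, every eligible choice has true margin at least $\gamma(m,w)/2$. So line 4 is reached, except with probability at most $2\delta/8$.

**Step 6. The cost of Finish.** Suppose $1\in A$ and (G1) holds in all rounds of Finish. Then any eligible choice has true gaps at least $2\hat g_k/3$, so these margins are at most $1$. Also $\lambda^{(m_k)}/\hat g_k^2\le2v_u$. Hence round $u$ costs $O(|A|Mv_uL_u)$.

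Let $u^*$ be the first round with $v_u\ge h^*$ and $|A|Mv_uL_u\ge2H(c^*)\log(1/\delta)$. In that round, take $a=1$, $c=c^*$, and fidelities attaining $h_k(c^*)$. Each true gap is at least $\gamma(m_k,v_u)$, so each $\hat g_k$ is at least three quarters of the true gap. This choice is therefore eligible. So Finish stops by round $u^*$, except with probability at most $\delta/8$.

Either $u^*\le t^*$, or round $u^*-1$ violates the second condition. Hence the cost is
$$O\big(|A|Mv_{t^*}L_{t^*}+H(c^*)\log(1/\delta)\big).$$
By (1), this is $O(\Gamma_{t^*})$ when $|A|=O(ML_{t^*}^4)$.

**Step 7. Conclusion.** Bad phases and bad rounds have total probability at most $0.02$. The first two events of Step 1 and the exceptions of Steps 5 and 6 have total probability at most $5\delta/8<0.16$.

By Step 3, the expected cost incurred before Finish in good phases $t\le t^*$ is $O(\Gamma_{t^*})$. A final run in such a phase leaves $O(ML_{t^*}^4)$ arms in expectation. By Markov's inequality, both bounds hold with larger constants, except with probability $0.1$.

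So Algorithm 1 stops within the cost (8) with probability at least $0.7$. Lemma B.3 turns this into the claimed bound in expectation, which also implies almost sure stopping. ∎

### B.3 Proof of Theorem 3.4

Choose $c$ and a valid schedule whose price plus $h_1(c)\log(1/\delta)$ is at most $2\Phi_\mu(\delta)$. Let $m_1$ attain $h_1(c)$.

Copy $r$ runs Halve with the risks multiplied by $2^{-r}/8$. If exactly one arm $a$ survives, it Confirms "$\mu_a>c$" at fidelity $m_1$, with margin $\Delta_1^{(m_1)}(c)$ and risk $\delta2^{-r}/8$, and outputs $a$ on acceptance. In every other case it runs Plan-and-Halve with risk $\delta2^{-r}/2$.

On any instance, an error before this fallback requires either accepting a false claim or eliminating an optimal arm whose mean exceeds $c$. So copy $r$ is $\delta2^{-r}$-correct.

On an instance easier than $\mu$, the schedule remains valid and the optimal arm keeps its margin. By Lemma B.2, the copy avoids the fallback with probability at least $1-\frac17-\frac1{16}$. Its expected cost before the fallback is $O(r\Phi_\mu(\delta))$. Markov's inequality and Lemma B.3 complete the proof. ∎

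## C Proofs for Section 3.4

**Proof of (2) and (3).** Since $d=1$, it suffices to evaluate $\Phi_\mu$. At any $c\in(1/4,1/2)$, covering arm $k$ requires $x^{(m_k)}\ge16$ or $x^{(M)}\ge16\lambda$. At $c=3/8$, four times either amount suffices, and $h_1=64$. The risks $\delta_i=\delta2^{i-I-1}$ give $\sum_i2^i\log(1/\delta_i)=O(K\ell)$.

Let $n(s)$ be the least number of cheap fidelities that contain $m_k$ for all but fewer than $s$ suboptimal arms. Since $n$ is nonincreasing,
$$\sum_i2^in(2^i)=\Theta\Big(\sum_{s=1}^{K-1}n(s)\Big)=\Theta\Big(K\sum_jj\pi_j\Big).$$
If $\lambda\ge M$, validity forces $\|x_i\|_1\ge16\,n(2^i)$. Putting $64$ on the $n(2^i)$ most frequent fidelities is valid. With (1), this proves (2).

For (3), use either all cheap fidelities or only fidelity $M$ to get the upper bound. For the lower bound, stage $i=\max\{I-1,0\}$ has $2^i\ge K/4$ and covers at least half of the suboptimal arms. So it has either $x_i^{(M)}\ge16\lambda$, or at least $(M-1)/2$ coordinates of size at least $16$. ∎

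**Proof of Theorem 3.7.** At most $K-1$ cheap fidelities occur among the $m_k$. The schedule above therefore gives $\Phi(3/8,1/4)=O(K^2)$, and $h_k(3/8)=64$ for all $k$.

Draw the $m_k$ independently and uniformly. Fix $k\ne1$ and condition on the other arms. Replace arm $k$ by an arm with true mean $3/4$ and mean $1/2$ at all cheap fidelities. On this alternative, the algorithm outputs arm 1 with probability at most $1/4$.

Truncate the run before the cost on arm $k$ exceeds $b=(M-1)/8$. Let $y^{(m)}$ be the expected truncated cost on $(k,m)$ under the alternative. The divergence from the alternative to the instance with $m_k=m$ is $(y^{(m)}+y^{(M)}/M)/8$. Its average over $m$ is at most $b/(8(M-1))=1/64$.

By Pinsker's and Jensen's inequalities, the probability of outputting arm 1 while spending at most $b$ on arm $k$ is at most $1/4+0.1$. Arm 1 is output with probability at least $3/4$. So more than $b$ is spent on arm $k$ with probability at least $0.4$. Summing over $k$, the average cost is at least $(K-1)(M-1)/20$, and some instance attains this average. ∎
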